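# The Exact Regret–Queue Length Tradeoff in Online Learning for Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform prices and matches several types of customers and servers for $T$ time slots without knowing their demand and supply curves. Yang, Varma and Ying [1] obtained $\tilde O(T^{1-\gamma})$ regret with $\tilde O(T^{\gamma/2})$ average and $T^\gamma$ maximum queue length, for $\gamma\le1/6$. Under weaker assumptions, we obtain $O(T^{1-\gamma})$ regret with both queue lengths at most $T^{\gamma/2}$, for every $\gamma<1/2$.

Our main result gives the exact leading constant, for connected markets whose curves are twice differentiable at the optimum. With queue budgets of order $q$, where $q\to\infty$ and $q=o(T^{1/4})$, the optimal regret is $(K\Phi+o(1))T/q^2$. Here $K$ is an explicit constant of the market and $\Phi$ solves a minimum Fisher information problem. One learning policy attains this value, and no policy improves on it even with known curves. The range $q=o(T^{1/4})$ cannot be enlarged.

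## 1 Introduction

We consider a market in which customers and servers of several types wait in separate queues until they are matched along the edges of a bipartite graph. The platform controls arrivals through prices, as in ride-hailing or delivery. Keeping the queues short forces it to move prices away from their most profitable values. The resulting loss against a fluid benchmark is the regret.

For known curves, Varma et al. [3] showed that queues of length $q$ cost order $q^{-2}$ per slot. Yang and Ying [2] introduced the learning problem. Yang, Varma and Ying [1] recovered the order $q^{-2}$ with unknown curves, up to logarithms, for $q\le T^{1/12}$. Their regret stops at $T^{5/6}$, and they ask where between $\sqrt T$ and $T^{5/6}$ the best rate lies. Their lower bound covers one link and a restricted class of policies.

We determine the frontier itself, including its constant, under any combination of average and maximum queue budgets. We also show that unknown curves cost nothing to first order when $q=o(T^{1/4})$, and that this fails from $q\asymp T^{1/4}$ onward.

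Our policy chooses the distribution of the customer–server imbalance. Holding the imbalance at a given density costs a multiple of that density's Fisher information. The policy first learns the optimal prices to accuracy $o(1/q)$. It then steers the imbalance to the cheapest density that the budgets allow.

### 1.1 Related Work

For a single-server queue with known demand, Kim and Randhawa [4] studied dynamic pricing through drift control. Qu and Varma [5] found the order of the tradeoff over general policies, with a gap between the constants. Their drift grows like the inverse distance to the boundary, a feature we also use. Varma and Maguluri [6] derived limit laws for the imbalance on one link under a given pricing rule.

On the learning side, Miao and Wang [7] obtained $\tilde O(\sqrt T)$ regret for nonparametric pricing with inventory constraints in place of queue budgets. Chen, Hong and Liu [8] learn queue-dependent prices from a finite menu.

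We borrow several tools:

- the coin toss that separates sampling from queue control [1];
- periodic-review matching [9] and finite-difference stochastic approximation [10];
- the dual description of Fisher information [11] and its minimizer on an interval [12];
- diffusion approximation through a Poisson equation [13];
- lower bounds built on an uninformative price [14].

## 2 Problem Formulation

We use the model of [1, 2], with one notation for both sides. The compatibility graph is connected and bipartite, with $I$ customer types and $J$ server types. Put $n=I+J$. Let $s_v=1$ for a customer type $v$ and $s_v=-1$ for a server type.

The queues $Q_v(t)$ are empty at $t=1$. In slot $t$ the platform posts prices $p_v(t)$ from known intervals. Independent Bernoulli arrivals $A_v(t)$ then occur, with means $y_v(t)=D_v(p_v(t))$. Finally, the platform may match compatible waiting pairs. The curves $D_v$ are unknown, and $P_v=D_v^{-1}$.

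**Assumption 1.** $P_v$ maps $[0,1]$ bijectively onto the price interval. It is decreasing for customers and increasing for servers. Both $P_v$ and $D_v$ have Lipschitz derivatives.

**Baseline:** Let $\mathcal M$ be the cone of vectors $y$ with $y_v=\sum_{\text{edges }f\ni v}x_f$ for some $x\ge0$. The fluid problem is
$$\max\{h(y):y\in\mathcal M\cap[0,1]^n\},\qquad h(y)=\sum_v s_vy_vP_v(y_v).$$

**Assumption 2.** Each summand of $h$ is concave.

**Assumption 3.** Some optimal solution $(y^*,x^*)$ has $y^*\in(0,1)^n$ and $x^*_f>0$ on every edge.

**Objectives:** The three metrics are
$$\mathbb E[R(T)]=\sum_{t\le T}\mathbb E[h(y^*)-h(y(t))],$$
$$\mathrm{AvgQLen}(T)=\frac1T\sum_{t\le T}\sum_v\mathbb E Q_v(t),\qquad \mathrm{MaxQLen}(T)=\max_{t\le T,\,v}Q_v(t).$$

**Definition of a queue budget:** Fix $a,b\in(0,\infty]$, not both infinite, and a scale $q=q_T\to\infty$. A policy, which may depend on $T$, *meets the budget* if for all large $T$
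$$\mathrm{AvgQLen}(T)\le aq,\qquad \mathrm{MaxQLen}(T)\le bq\quad\text{almost surely}.$$
When $b=\infty$, we replace the second condition by some deterministic bound of order $o(T/q^2)$. Customers pay on arrival, so without such a bound a policy could profit from admitting many unserved customers at the end.

**Notation:** $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_8$ is the $L^8$ norm of a random vector. Put $d(y)=\sum_vs_vy_v$, and let $\Pi$ be the orthogonal projection onto $\{d=0\}$. The *imbalance* is $Z(t)=d(Q(t))$. Matches do not change it. The constants $c,C>0$ may depend on the instance.

## 3 Main Results

This section summarizes the results. Appendix A states them formally. Suppose the curvatures $k_v=-\partial_v^2h(y^*)$ exist, and define
$$\sigma^2=\sum_vy_v^*(1-y_v^*),\qquad S=\sum_v\frac1{k_v},\qquad K=\frac{\sigma^4}{2S},$$
with $K=0$ if some $k_v=0$. Define also
$$\Phi(a,b)=\inf\Big\{\int\psi'^2:\ \psi\in H^1(\mathbb R),\ \int\psi^2=1,\ \int|z|\psi^2\le a,\ \psi=0\text{ off }[-Jb,Ib]\Big\}.\tag{1}$$
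The objective is one quarter of the Fisher information of the density $\psi^2$.

For $q=o(T^{1/4})$, our learning policy meets the budget and satisfies
$$\mathbb E[R(T)]=\big(K\,\Phi(a,b)+o(1)\big)\frac{T}{q^2}.$$
No policy that meets the budget has a smaller leading constant, even if it knows the curves.

**Closed forms:** Let $-\alpha=-1.01879\ldots$ be the largest zero of the derivative of the Airy function $\mathrm{Ai}$. Then
$$\Phi(a,\infty)=\frac{4\alpha^3}{27a^2}\approx\frac{0.1567}{a^2},\qquad \Phi(\infty,b)=\frac{\pi^2}{n^2b^2}.\tag{2}$$
For the single link simulated in [1], $K=9/64$. Average queue length $q$ therefore costs asymptotically $0.0220\,T/q^2$ there, and a hard cap $q$ costs $0.347\,T/q^2$.

**Comparison with [1]:** Take $q=T^{\gamma/2}$ and $a=b=1$.

| | [1] | This paper |
|---|---|---|
| Range of $\gamma$ | $(0,1/6]$ | $(0,1/2)$ |
| Regret | $\tilde O(T^{1-\gamma})$ | $(K\Phi+o(1))T^{1-\gamma}$ |
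| Average queue length | $\tilde O(T^{\gamma/2})$ | $\le T^{\gamma/2}$ |
| Maximum queue length | $\le T^\gamma$ | $\le T^{\gamma/2}$ |
| Lower bound | order only, one link, restricted policies | exact constant, networks, all policies within budget |
| Balanced initial prices | required | not required |

Without second derivatives, the regret is still $O(T^{1-\gamma})$.

**Scaling with the number of types:** We have $K\le n\max_vk_v/32$. The leading constant is thus at most linear in $n$, compared with the factor $I^4J^4(I+J)$ in [1]. Our $o(1)$ term is not uniform in $n$.

## 4 Algorithm

Put $\omega=\min\{q,T/q^4\}$ and $\Lambda=\log\omega$. Since $\Lambda\to\infty$, it eventually exceeds every unknown constant of the instance. We describe the policy for large $T$. Prices are always clipped to their intervals, and the policy stops at the horizon.

**Matching algorithm:** Time is divided into *runs*. A run has an interval $U=(-l_-,l_+)$, a scale $w$ and a length $N$. It starts with empty queues and consists of $N$ *regular* slots, interrupted by *clearings*.

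Put $X=Z/w$ and $L=\lceil\sqrt w\rceil$. Let $\rho(z)$ be the distance from $z$ to $\mathbb R\setminus U$. Let $\bar Q(Z)$ be the queue vector obtained by dealing $|Z|$ agents in a fixed cyclic order, to the customer queues if $Z\ge0$ and to the server queues otherwise.

**(1) Review.** Regular slots form blocks of length $L$, counted from the start of the run or the last clearing. At the end of a block, make matches that leave exactly $\bar Q(Z)$. Make no other matches in regular slots.

**(2) Clear.** A clearing starts when these matches are impossible, when a regular slot ends with $\rho(X)<w^{-1/2}$, or after the last regular slot. In each clearing slot, choose a nonempty queue, give one of its neighbours rate $1$ and all other types rate $0$, and match the arrival. Continue until all queues are empty. Rates $0$ and $1$ correspond to the known endpoints of the price intervals.

**Pricing algorithm:** There are three phases. The first two use the following subroutine.

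### 4.1 Sampling under Queue Control

$\mathrm{Probe}(p,\delta)$ is a run with $U=(-1,1)$, $w=\min\{1/\delta,q/\Lambda\}$ and $N=\lceil\delta^{-4}\rceil$. In each regular slot, toss a fair coin. On heads, post $p$. On tails, post
$$p_v+\operatorname{sign}(X)\frac{\Lambda}{w\rho(X)}\qquad\text{for every }v.$$
Return $2/N$ times the sum of the arrival vectors in the heads slots.

### 4.2 Phase 1: Learning the Fluid Prices

Start from any $p$. Put $\delta_m=\Lambda^{-3}(1-\Lambda^{-4})^m$ and $\delta_*=\omega^{-1/8}/q$. For $m=0,1,\ldots$, as long as $\delta_m>\delta_*$, do the following.

**(1) Sample.** Let $\tilde p_v=p_v\pm\delta_m$, choosing a sign that stays in the price interval. Obtain $\hat y=\mathrm{Probe}(p,\delta_m)$ and $\tilde y=\mathrm{Probe}(\tilde p,\delta_m)$.

**(2) Estimate slopes.** Let $\hat D'_v$ be the projection of $(\tilde y_v-\hat y_v)/(\tilde p_v-p_v)$ onto the half-line $\{z:-s_vz\ge1/\Lambda\}$.

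**(3) Update.** Set
$$\hat g=-\Pi\big(s_v(p_v+\hat y_v/\hat D'_v)\big)_v+\Lambda\,d(\hat y)\,s,\qquad p_v\leftarrow p_v-\Lambda^{-3}\hat g_v/\hat D'_v.$$

Call the final price vector $\hat p$.

### 4.3 Phase 2: Estimating Variance and Curvature

Put $\tau=q^{-1/8}$. Run three probes with $\delta=q^{-1/4}$, at $\hat p$ and $\hat p\pm\tau\mathbf 1$. Call their outputs $\hat y$ and $\hat y^\pm$. Set
$$\hat\sigma^2=\sum_v\hat y_v(1-\hat y_v),\qquad \hat D'_v=\frac{\hat y_v^+-\hat y_v^-}{2\tau},\qquad \hat D''_v=\frac{\hat y_v^+-2\hat y_v+\hat y_v^-}{\tau^2},$$
with $\hat D_v'$ projected as before. Then set
$$\hat k_v=\max\Big\{\frac1\Lambda,\ s_v\frac{\hat y_v\hat D''_v-2(\hat D'_v)^2}{(\hat D'_v)^3}\Big\},\qquad \hat\beta_v=\frac{1/\hat k_v}{\sum_{v'}1/\hat k_{v'}}.$$

### 4.4 Phase 3: Shaping the Imbalance

A *profile* is a function $\psi$ with $\int\psi^2=1$ that is smooth and positive on a bounded interval $U=(-l_-,l_+)\ni0$, zero elsewhere, and proportional to $\rho^9$ near each endpoint. Appendix B.2 selects a profile that nearly solves (1). The choice depends only on $I,J,a,b,\Lambda$.

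Put $u=\psi'/\psi$. Perform one run on $U$ with $w=q$ and $N=T$, posting
$$p_v=\hat p_v+\frac{s_v\hat\beta_v\hat\sigma^2}{q\,\hat D'_v}\,u(X).\tag{3}$$
The imbalance then has drift close to $\sigma^2u(X)/q$, which corresponds to the stationary density $\psi^2$. The weights $\hat\beta_v$ divide this drift among the types at least cost.

### 4.5 Computational Complexity

Given the profile, each slot takes $O(n)$ operations and at most one evaluation of $u$. Each review solves one bipartite flow problem.

## References

[1] Z. Yang, S. M. Varma, L. Ying. Near-optimal regret-queue length tradeoff in online learning for two-sided markets. arXiv:2510.14097, 2025.

[2] Z. Yang, L. Ying. Learning-based pricing and matching for two-sided queues. arXiv:2403.11093, 2024.

[3] S. M. Varma, P. Bumpensanti, S. T. Maguluri, H. Wang. Dynamic pricing and matching for two-sided queues. *Operations Research* 71(1), 2023.

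[4] J. Kim, R. S. Randhawa. The value of dynamic pricing in large queueing systems. *Operations Research* 66(2), 2018.

[5] T. Qu, S. M. Varma. Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351, 2026.

[6] S. M. Varma, S. T. Maguluri. A heavy traffic theory of matching queues. Preprint, 2021.

[7] S. Miao, Y. Wang. Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467, 2024.

[8] X. Chen, G. Hong, Y. Liu. Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534, 2026.

[9] I. Gurvich, A. Ward. On the dynamic control of matching queues. *Stochastic Systems* 4(2), 2015.

[10] J. Kiefer, J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* 23, 1952.

[11] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.

[12] P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1981.

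[13] A. Braverman, J. G. Dai, J. Feng. Stein's method for steady-state diffusion approximations: an introduction through the Erlang-A and Erlang-C models. *Stochastic Systems* 6(2), 2016.

[14] J. Broder, P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research* 60(4), 2012.

## Appendix A. Formal Statements of Theoretical Results

### A.1 Assumptions

**Assumption 4.** For some $\nu>0$, $h(y^*)-h(y)\ge\nu|y-y^*|^2$ for all feasible $y$ near $y^*$.

**Assumption 5.** $P_v''(y_v^*)$ exists for every $v$.

Assumptions 1–3 are made in [1]. Assumption 4 weakens their Assumption 5, which requires quadratic growth in $x$ and therefore excludes graphs with cycles. Our Assumption 5 defines $K$ and is used only for the exact constant.

### A.2 Theoretical Bounds

**Theorem 1 (learning policy).** Let Assumptions 1–4 hold and let $q=o(T^{1/4})$. The policy of Section 4 uses only the graph, the price intervals and $T,q,a,b$. It meets the budget, has $\mathrm{MaxQLen}(T)\le2q\log q$ for large $T$, and has regret $O(T/q^2)$. If Assumption 5 also holds, then
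$$\limsup_{T\to\infty}\frac{q^2}{T}\,\mathbb E[R(T)]\le K\Phi(a,b).$$

**Theorem 2 (all policies).** Let Assumptions 1–5 hold and let $q=o(T^{1/3})$. Every pricing and matching policy that meets the budget, even one that knows the curves, satisfies
$$\liminf_{T\to\infty}\frac{q^2}{T}\,\mathbb E[R(T)]\ge K\Phi(a,b).$$
With known curves, this value is attained as a limit.

**Theorem 3 (the range is sharp).** There are single-link instances indexed by $\theta\in[-\theta_0,\theta_0]$, with common price intervals and satisfying Assumptions 1–5, for which the following holds. Let $q=o(T^{1/3})$ and $\limsup q^4/T>0$. If a policy does not depend on $\theta$ and meets the budget for every $\theta$, then for almost every $\theta$,
$$\limsup_{T\to\infty}\frac{q^2}{T}\,\mathbb E_\theta[R(T)]>K_\theta\Phi(a,b).$$

Taking $(a,b)=(1,1)$ and $(1,\infty)$ in Theorems 1 and 2 gives the following.

**Corollary 1.** Let $\gamma\in(0,1/2)$. Under Assumptions 1–4, a learning policy has regret $O(T^{1-\gamma})$ with both queue metrics at most $T^{\gamma/2}$. Under Assumptions 1–5, the optimal regret subject to $\mathrm{AvgQLen}(T)\le T^{\gamma/2}$ and $\mathrm{MaxQLen}(T)\le T^\gamma$ is
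$$\big(\tfrac{4}{27}\alpha^3K+o(1)\big)T^{1-\gamma},$$
whether or not the curves are known.

### A.3 Discussion

**Square-root regret:** The choice $q=T^{1/4}/\log T$ gives regret $O(\sqrt T\log^2T)$, the lower end of the range left open in [1].

**Disconnected graphs:** Components do not interact. Run one copy of the policy on each, dividing $a$ among them. Theorems 1 and 2 apply to each component, so the $O(T/q^2)$ bound persists. We do not optimize the division.

**Limitations:** The results are asymptotic for a fixed instance. The parameters were chosen for the proof, and we make no claim about short horizons.

## Appendix B. Preliminaries

### B.1 Decomposing the Regret

Let $\Delta=Z(t+1)-Z(t)=d(A(t))$, so $|\Delta|\le n$. Given the past and the current rates $y$,
$$\mathbb E\Delta=d(y),\qquad \mathbb E\Delta^2=\sum_vy_v(1-y_v)+d(y)^2=\sigma^2+O(|y-y^*|).\tag{4}$$

**Lemma 1.** Under Assumptions 1–4, there are $r>0$ and $\kappa\in\mathbb R$ with the following properties.

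(a) The closed ball of radius $r$ about $y^*$ lies in $(0,1)^n$, and its points with $d=0$ lie in $\mathcal M$. Every integer point of $\mathcal M$ arises from an integer $x$.

(b) The *loss* $\ell(y)=h(y^*)-h(y)+\kappa d(y)$ is convex. On $[0,1]^n$, with $e=y-y^*$,
$$0\le\ell\le C|e|^2,\qquad|\nabla\ell|\le C|e|,\qquad \ell+d^2\ge c|e|^2.$$

*Proof.* The incidence matrix of a connected bipartite graph has range $\{d=0\}$ and is totally unimodular. Since $x^*>0$, part (a) follows.

Thus $y^*$ is a local maximum of $h$ on $\{d=0\}$, so $\nabla h(y^*)=\kappa s$ for some $\kappa$. The convex function $\ell$ and its Lipschitz gradient vanish at $y^*$. This gives the first two bounds.

Decrease $r$ so that Assumption 4 holds on the ball. For $|e|\le r$,
$$\ell(y)\ge\ell(y^*+\Pi e)-C|e||d|\ge\nu(|e|^2-d^2/n)-C|e||d|\ge\tfrac\nu2|e|^2-C'd^2.$$
Since $\ell\ge0$, this proves the third bound on the ball. Convexity of $\ell+d^2$ extends it along rays to $[0,1]^n$, with a smaller $c$. ∎

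Put $\mathcal L=\sum_{t\le T}\mathbb E\ell(y(t))$. By (4), any policy that meets the budget with $q^3=o(T)$ satisfies
$$\mathbb E[R(T)]=\mathcal L-\kappa\,\mathbb EZ(T+1)=\mathcal L+o(T/q^2).\tag{5}$$
Under Assumption 5,
$$\ell(y^*+e)=\tfrac12\sum_vk_ve_v^2+o(|e|^2).\tag{6}$$

### B.2 Choosing the Profile

For a profile $\psi$ and $f\in\{|z|,u^2\}$, put $\bar f=\int f\psi^2$. Define $\varphi$ on $U$ by
$$\varphi(0)=0,\qquad\varphi'(z)=2\psi(z)^{-2}\int_{-l_-}^z(f-\bar f)\psi^2.$$
Then
$$\tfrac12\varphi''+u\varphi'=f-\bar f,\tag{7}$$
and $\varphi''$ is locally Lipschitz. Call $\psi$ *$\Lambda$-regular* if:

- $l_\pm\in[1/\Lambda,\Lambda]$, and $\psi$ is proportional to $\rho^9$ within distance $1/(2\Lambda)$ of each endpoint;
- $l_+\le Ib-1/\Lambda$, $\ l_-\le Jb-1/\Lambda$ and $\int|z|\psi^2\le a-1/\Lambda$;
- for both choices of $f$, we have $|u|,|\varphi|,|\varphi'|\le\Lambda/\rho$, $\ |\varphi''|\le\Lambda/\rho^2$, and $|\varphi'''|\le\Lambda/\rho^3$ almost everywhere.

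**Lemma 2.** There are profiles $\psi_j$ with $\int\psi_j'^2\le\Phi(a,b)+1/j$, each of which is $\Lambda$-regular for all large $\Lambda$.

*Proof.* Take a near-minimizer of (1) and replace it by its absolute value. The dilation $\sqrt t\,\psi(tz)$ with $t$ slightly above $1$ makes the constraints strict. Cut off and mollify to obtain a nonnegative function in $C_c^\infty(-Jb,Ib)$.

Choose a bounded interval $U$ containing its support and $0$, with closure inside $(-Jb,Ib)$. Add a small multiple of any profile on $U$ and normalize. These steps keep the constraints strict and change $\int\psi'^2$ as little as we wish.

It remains to bound $\varphi$. Since $\int_U(f-\bar f)\psi^2=0$, the integral defining $\varphi'$ can be taken from the nearer endpoint. There $\psi^2\propto\rho^{18}$ and $|f-\bar f|=O(\rho^{-2})$. Hence $\varphi'$ and $\varphi$ are $O(\rho^{-1})$. Equation (7) and its derivative give $\varphi''=O(\rho^{-2})$ and $\varphi'''=O(\rho^{-3})$. ∎

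The policy uses the $\Lambda$-regular $\psi_j$ with the largest index $j\le\Lambda$. This index tends to infinity, so $\int\psi'^2\le\Phi(a,b)+o(1)$.

### B.3 Proof of (2)

The second formula is the first Dirichlet eigenvalue of an interval of length $nb$.

For the first, recall that the least eigenvalue of $-\partial_z^2+|z|$ on $\mathbb R$ is $\alpha$, with eigenfunction $\mathrm{Ai}(|z|-\alpha)$. Put $E=\int\psi'^2$ and $M=\int|z|\psi^2$. Dilating $\psi$ gives $t^2E+M/t\ge\alpha$ for all $t>0$. Minimizing over $t$ gives $EM^2\ge4\alpha^3/27$. Equality holds for every dilation of the normalized eigenfunction, and one of them has $M=a$. ∎

## Appendix C. Proof of Theorem 2

Let $\bar{\mathbb E}$ denote expectation with $t$ uniform on $\{1,\ldots,T\}$. Write $y=y(t)$, $X=Z(t)/q$ and $\mathcal N=\{|y-y^*|\le q^{-1/2}\}$.

**Lemma 3.** In the setting of Theorem 2, suppose that all $k_v>0$ and $\mathcal L=O(T/q^2)$. Then
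$$\bar{\mathbb E}\big[|y-y^*|\mathbb 1_{\mathcal N^c}\big]=O(q^{-3/2}),\qquad \liminf q^2\,\bar{\mathbb E}\big[d(y)^2\mathbb 1_{\mathcal N}\big]\ge\sigma^4\Phi(a,b).$$

*Proof.* By (6) and convexity, $\ell\ge c|y-y^*|^2$. Hence $\bar{\mathbb E}|y-y^*|^2=O(q^{-2})$. The first claim follows because $|y-y^*|\le q^{1/2}|y-y^*|^2$ off $\mathcal N$.

The budget makes the laws of $X$ tight. Pass to a subsequence along which they converge to some $\varpi$ and $q^2\bar{\mathbb E}[d^2\mathbb 1_{\mathcal N}]$ converges to its lower limit $B<\infty$. Then $\varpi$ is supported on $[-Jb,Ib]$ and $\int|z|\,d\varpi\le a$.

Take $f\in C_c^\infty(\mathbb R)$ and a primitive $F$ of $f$, which is bounded. Telescoping, Taylor's formula and (4) give
$$\frac{q^2}{T}\mathbb E\big[F(Z(T+1)/q)-F(0)\big]=\bar{\mathbb E}\Big[q\,d(y)f(X)+\frac{\sigma^2}2f'(X)\Big]+O(1/q).$$
The left side tends to zero. By the first claim, $\mathcal N^c$ contributes $O(q^{-1/2})$ to the term containing $d(y)$. Cauchy–Schwarz on $\mathcal N$ now yields
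$$\Big|\int f'\,d\varpi\Big|\le\frac{2\sqrt B}{\sigma^2}\Big(\int f^2\,d\varpi\Big)^{1/2}.$$

By the Riesz representation theorem, the distributional derivative of $\varpi$ is $g\varpi$ for some $g$ with $\int g^2d\varpi\le4B/\sigma^4$. This derivative is a finite measure, so $\varpi$ has a density $m$. Moreover, $m'=gm\in L^1$.

The squared derivative of $\sqrt{m+\varepsilon}$ is at most $g^2m/4$. Letting $\varepsilon\downarrow0$ shows that $\psi=\sqrt m$ lies in $H^1$ and that $\int\psi'^2\le B/\sigma^4$. This $\psi$ is feasible in (1). ∎

We now prove the lower bound. If $K=0$, it follows from (5) and $\mathcal L\ge0$. Otherwise, it suffices to consider subsequences on which $\mathcal L=O(T/q^2)$. On $\mathcal N$, (6) and Cauchy–Schwarz give
$$\ell(y)\ge(1-o(1))\,\tfrac12\sum_vk_v(y_v-y_v^*)^2\ge(1-o(1))\frac{d(y)^2}{2S}.$$
Lemma 3 and (5) give the bound. Attainment is proved in Appendix E.5. ∎

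## Appendix D. Proof of Theorem 3

**The instances.** Write $y=(\lambda,\mu)$. Let $\chi$ be smooth, supported in $[1/8,3/8]$, and equal to $1$ on $[3/16,5/16]$. The server price is $2\mu$. The customer price is
$$F_\theta(\lambda)=2\lambda+\frac{1/4-4m_\theta(\lambda)^2}{\lambda},\qquad m_\theta(\lambda)=\lambda-\tfrac14-\theta\chi(\lambda).$$
It equals $2-2\lambda$ outside $[1/8,3/8]$ and tends to that function in $C^2$ as $\theta\to0$.

For small $\theta_0$, Assumptions 1–5 therefore hold uniformly, and the revenue is uniformly strongly concave. The fluid profit at rate $\lambda$ is $1/4-4m_\theta(\lambda)^2$, so the optimal rate is $x_\theta=1/4+\theta$. Both curvatures equal $4$, so $K_\theta=\sigma_\theta^4$. Near the optimum,
$$\ell=2(\lambda-x_\theta)^2+2(\mu-x_\theta)^2=d(y)^2+(\lambda+\mu-2x_\theta)^2.\tag{8}$$

**An optimal policy reveals $\theta$.** Suppose the conclusion fails on a set $\Theta$ of positive measure. For $\theta\in\Theta$, (5) gives $q^2\mathcal L_\theta/T\le K_\theta\Phi+o(1)$. By Lemma 3, the first term of (8) already uses this entire amount. Hence
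$$q^2\,\bar{\mathbb E}_\theta\big[(\lambda+\mu-2x_\theta)^2\mathbb 1_{\mathcal N}\big]\to0.$$
With the first claim of Lemma 3, this gives $\bar{\mathbb E}_\theta|\lambda+\mu-2x_\theta|=o(1/q)$. The statistic $\hat\theta=\frac1{2T}\sum_{t,v}A_v(t)-\frac14$ therefore satisfies
$$q\,\mathbb E_\theta|\hat\theta-\theta|\le o(1)+Cq/\sqrt T\to0.$$

By Egorov's theorem, this convergence and the bound $\mathcal L_\theta\le CT/q^2$ hold uniformly on a subset $\Theta'$ of positive measure. By Steinhaus's theorem, $\Theta'-\Theta'$ contains a neighbourhood of $0$. For each large $T$, choose $\theta,\theta'\in\Theta'$ with $\theta'-\theta=1/q$. Comparing $\hat\theta$ with their midpoint gives a test whose two error probabilities tend to zero.

**No such test exists.** Suppose one price induces the rates $\lambda$ and $\lambda'$ under $\theta$ and $\theta'$. Either they are equal or both lie in $[1/8,3/8]$. Since $m_\theta$ is Lipschitz and vanishes at $x_\theta$,
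$$|\lambda-\lambda'|\le C|F_\theta(\lambda)-F_{\theta'}(\lambda)|\le Cq^{-1}\big(|\lambda-x_\theta|+q^{-1}\big).$$
By the chain rule, the relative entropy between the two laws of the history is
$$\mathrm{KL}\le Cq^{-2}(\mathcal L_\theta+Tq^{-2})\le CT/q^4.$$
This is bounded along a subsequence. By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $\frac12\exp(-\mathrm{KL})$, a contradiction. ∎

## Appendix E. Proof of Theorem 1

Throughout, $T$ is large. We write $A\lesssim B$ if $A\le\Lambda^CB$, uniformly over iterations and histories. Note that $\Lambda^C\omega^{-c}\to0$ for all $C,c>0$.

We let all runs finish, even past the horizon. This can only increase the total loss and the queue-length sums. Put $r_0=r/(4n)$. Let $\mathbb E_t$ denote expectation given the past, before any coin toss in slot $t$. The next lemma is proved in Appendix F.

**Lemma 4.** Consider a run with $l_\pm\in[1/\Lambda,\Lambda]$ and $w\ge\Lambda^3$.

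(a) Customer queues never exceed $wl_+/I+2L$, and server queues never exceed $wl_-/J+2L$. In regular slots, $\sum_vQ_v\le|Z|+2nL$. Each clearing takes $\lesssim w$ slots, and the run takes at most $(n+1)N$ slots.

(b) Let $\varsigma>0$ be a constant, and let $\zeta\ge1$ be fixed at the start of the run. Suppose that in every regular slot:

1. $|y(t)-y^*|\le r_0$ and $\mathbb E_t\Delta^2\le\varsigma$;
2. if $\rho(X)\le1/(2\Lambda)$, then $\mathbb E_t\Delta$, measured in the direction away from the nearer endpoint, is at least $(4\varsigma/\rho(X)-\zeta)/w$.

Then, given the history before the run,
$$\mathbb E\sum_{\text{regular}}\rho(X)^{-6}\lesssim N\zeta^6,\qquad \mathbb E[\#\text{clearings}]\lesssim1+N\zeta^6w^{-4}.$$

### E.1 Bounding the Loss of a Probe

**Lemma 5.** Let $\delta\le\Lambda^{-3}$ and $e=D(p)-y^*$. Given the past, the output of $\mathrm{Probe}(p,\delta)$ satisfies $\|\hat y-D(p)\|_8\le C\delta^2$. Every queue stays below $2q/\Lambda$, and the expected loss is $\lesssim Nw^{-2}(1+w|e|)^6$.

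*Proof.* Each $\hat y_v$ averages $N$ independent variables in $[0,2]$ with mean $D_v(p_v)$. This gives the first claim. Lemma 4(a) gives the second.

If $|e|>r_0/2$, the loss is at most $CN\le C'N|e|^2$, which suffices.

Otherwise, the price shift on tails is at most $\Lambda/\sqrt w\le\Lambda^{-1/2}$. No clipping occurs, and the rates stay within $r_0$ of $y^*$. Raising all prices by $z$ lowers $d$ by at least $cz$. The inward drift near an endpoint is therefore at least $c\Lambda/(w\rho)-\sqrt n|e|$. So Lemma 4(b) applies with $\varsigma=n^2$ and $\zeta=1+\sqrt n\,w|e|$.

A regular slot loses $\lesssim|e|^2+(w\rho)^{-2}$, and $\rho^{-2}\le\rho^{-6}$. Since $N\ge w^4$, the clearings lose $\lesssim N\zeta^6w^{-3}$ in expectation. Summing proves the claim. ∎

### E.2 Bounding the Regret during Optimization

Consider iteration $m$ of Phase 1. Put $y=D(p)$, $e_m=y-y^*$ and $\eta=\Lambda^{-3}$. Since $\partial_vh=s_v(p_v+y_v/D_v'(p_v))$, the vector $\hat g$ estimates
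$$g=\Pi\nabla\ell(y)+\Lambda d(y)s.$$
Convexity gives $\langle\nabla\ell(y),e_m\rangle\ge\ell(y)$. By Lemma 1(b), for large $\Lambda$,
$$\langle g,e_m\rangle\ge\ell(y)-C|d||e_m|+\Lambda d^2\ge c|e_m|^2,\qquad|g|\le C\Lambda|e_m|.$$
Hence $|e_m-\eta g|\le(1-c\Lambda^{-3})|e_m|$.

Let $\xi=|\hat y-y|+\sum_v|\hat D_v'-D_v'(p_v)|$. The difference quotient has bias $O(\delta_m)$, and projecting it does not increase its error. So $\|\xi\|_8\le C\delta_m$ by Lemma 5. Since $|\hat D_v'|\ge1/\Lambda$, we have $|\hat g-g|\le C\Lambda\xi$ and
$$|\hat g_v/\hat D_v'-g_v/D_v'(p_v)|\le C\Lambda^2\xi.$$

Extend each $D_v$ affinely beyond its interval, with matching slopes. Clipping a price then clips its rate to $[0,1]$, which does not increase the distance to $y^*$. Taylor's formula gives
$$|e_{m+1}|\le|e_m-\eta g|+C\eta^2|g|^2+C\eta\Lambda^2\xi\le(1-2\Lambda^{-4})|e_m|+\xi.$$
By Minkowski's inequality and induction, $\|e_m\|_8\le C\Lambda^4\delta_m$. From now on, write $e=D(\hat p)-y^*$. We have shown that
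$$\|qe\|_8\lesssim\omega^{-1/8}.\tag{9}$$

In both probes of iteration $m$, the rate error is at most $|e_m|+C\delta_m$, and $w\le1/\delta_m$. By Lemma 5, Phase 1 has expected loss
$$\lesssim\sum_m(\delta_m^{-2}+\delta_m^{-4}q^{-2})\lesssim\delta_*^{-2}+\delta_*^{-4}q^{-2}\le2q^2\omega^{1/2}.$$
It lasts $\lesssim\delta_*^{-4}=q^4\omega^{1/2}$ slots. Phase 2 lasts $O(q)$ slots. Since $T\ge\omega q^4$,
$$\text{Phases 1 and 2 last}\lesssim\omega^{-1/2}T\text{ slots and have expected loss}\lesssim\omega^{-1/2}T/q^2.\tag{10}$$

### E.3 Adding the Event of Concentration

Let $\mathcal C$ be the event that $|e|\le q^{-1/2}$ and that all $3n$ rate estimates of Phase 2 have error at most $q^{-1/3}$. By (9), Markov's inequality and Hoeffding's inequality,
$$\mathbb P(\mathcal C^c)\lesssim q^{-4}.\tag{11}$$
Put $p_v^*=P_v(y_v^*)$. On $\mathcal C$,
$$\hat D'_v=D_v'(p_v^*)+O(q^{-1/8}),\qquad\hat\sigma^2=\sigma^2+O(q^{-1/8}).\tag{12}$$

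Suppose Assumption 5 holds. Then $D_v$ has a second-order expansion at $p_v^*$. On $\mathcal C$ we have $|\hat p-p^*|=o(\tau)$, and the sampling error in $\hat D_v''$ is $O(q^{-1/12})$. Hence $\hat D_v''\to D_v''(p_v^*)$ uniformly on $\mathcal C$.

At the optimum, the chain rule gives $k_v=s_v(y_v^*D_v''-2D_v'^2)/D_v'^3$. So $\hat k_v\to k_v$, and uniformly on $\mathcal C$,
$$\frac{\sigma^4}2\sum_vk_v\hat\beta_v^2=\frac{\sigma^4}{2\sum_v1/\hat k_v}+O\big(\max_v|\hat k_v-k_v|\big)\to K.\tag{13}$$
This includes the case $K=0$.

### E.4 Bounding Time Averages in Phase 3

Condition on a history in $\mathcal C$ at the start of Phase 3. In a regular slot, $|u(X)|/q\le\Lambda q^{-1/2}$, so no price is clipped. By (3), (12) and the mean value theorem,
$$y_v(t)-y_v^*=e_v+\big(1+O(q^{-1/8})\big)s_v\hat\beta_v\sigma^2u(X)/q.\tag{14}$$
The weights $\hat\beta_v$ are positive and sum to one. By (4),
$$q\,\mathbb E_t\Delta=\big(1+O(q^{-1/8})\big)\sigma^2u(X)+q\,d(e),\qquad \mathbb E_t\Delta^2=\sigma^2+O(q^{-1/8}).\tag{15}$$

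Near an endpoint, $u$ points inward and has size $9/\rho$. Thus Lemma 4(b) applies with $\varsigma=2\sigma^2$ and $\zeta=1+\sqrt n\,q|e|$. Using $q\ge\omega$ and $T\ge\omega q^3$, we obtain
$$\mathbb E\sum_{\text{regular}}\rho(X)^{-6}\lesssim T\zeta^6,\qquad\mathbb E[\#\text{clearings}]\lesssim\frac{T\zeta^6}{\omega q^3}.\tag{16}$$

Take $f\in\{|z|,u^2\}$ and the corresponding $\varphi$ from (7). One slot moves $X$ by at most $n/q\le\rho(X)/2$, and $\rho\le\Lambda$. Taylor's formula, (15) and $\Lambda$-regularity give
$$\Big|q^2\,\mathbb E_t\big[\varphi(X+\Delta/q)-\varphi(X)\big]-\sigma^2\big(f(X)-\bar f\big)\Big|\lesssim(q^{-1/8}+q|e|)\,\rho(X)^{-6}.\tag{17}$$

Sum (17) over the $T$ regular slots. Each stretch between clearings starts at $X=0$, where $\varphi=0$. The increments of $\varphi$ therefore sum to its values at the starts of the clearings. Each such value has modulus at most $2\Lambda\sqrt q$. By (16), the first term of (17) contributes $\lesssim T\zeta^6q^{-1/2}$ in expectation. Consequently,
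$$\frac1T\,\mathbb E\sum_{\text{regular}}f(X)\le\bar f+\Lambda^C(q^{-1/8}+q|e|)\zeta^6.$$
Averaging over the conditioning and using (9),
$$\frac1T\,\mathbb E\Big[\mathbb 1_{\mathcal C}\sum_{\text{regular}}f(X)\Big]\le\bar f+\Lambda^C\omega^{-1/8}.\tag{18}$$

Call a slot of Phase 3 *exceptional* if it belongs to a clearing or if $\mathcal C$ fails. By Lemma 4(a), (9), (11) and (16),
$$\mathbb E[\#\text{exceptional slots}]\lesssim\frac{T}{\omega q^2}.\tag{19}$$

### E.5 Bounding the Queue Lengths and the Regret

**Maximum queue length.** In Phases 1 and 2, every queue is at most $2q/\Lambda$. In Phase 3, Lemma 4(a) and regularity bound every queue by
$$q\min\{\Lambda,\ b-1/(n\Lambda)\}+2\lceil\sqrt q\rceil\le\min\{2\Lambda q,\ bq\}.$$
Also, $2\Lambda q\le2q\log q$ and $2\Lambda q=o(T/q^2)$.

**Average queue length.** In regular slots of Phase 3, $\sum_vQ_v\le q|X|+2nL$. In all slots, $\sum_vQ_v\lesssim q$. By (10), (19), and (18) with $f=|z|$,
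$$\mathrm{AvgQLen}(T)\le q\big(a-1/\Lambda+\Lambda^C\omega^{-1/8}\big)\le aq.$$
The policy therefore meets the budget.

**Regret.** By (10) and (19), Phases 1 and 2 and the exceptional slots together have expected loss $o(T/q^2)$.

For the remaining slots, suppose first that Assumption 5 holds. Combine (6), (13) and (14) with the inequality $(A+B)^2\le(1+1/\Lambda)A^2+(1+\Lambda)B^2$. This gives
$$q^2\ell(y(t))\le(K+o(1))\,u(X)^2+C\Lambda q^2|e|^2,$$
with a deterministic $o(1)$. The last term has expectation $o(1)$ by (9). Apply (18) with $f=u^2$, for which $\bar f=\int\psi'^2\le\Phi(a,b)+o(1)$. We obtain
$$\mathcal L\le\big(K\Phi(a,b)+o(1)\big)\,T/q^2.$$

Without Assumption 5, Lemma 1(b) and (14) give $q^2\ell\le Cu^2+Cq^2|e|^2$, and hence $\mathcal L=O(T/q^2)$. In both cases, (5) completes the proof of Theorem 1. ∎

**Attainment in Theorem 2.** With known curves, put $\omega=\min\{q,T/q^3\}$ and run only Phase 3, with exact values in place of the estimates. Then $e=0$, and (12) and (13) hold surely. The analysis of Phase 3 used only $q\ge\omega$ and $T\ge\omega q^3$, so it applies unchanged. ∎

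## Appendix F. Proof of Lemma 4

**Part (a).** Each block starts from $\bar Q(Z)$ with $Z/w\in U$. During a block, each queue gains at most $L$ agents and $Z$ moves by at most $nL$. Each clearing slot removes one waiting agent and adds none. At most $nN$ agents arrive in regular slots. All the claims follow.

**Part (b): failed reviews.** Consider a complete block with total arrival vector $\mathbf a$, during which the imbalance moves from $Z$ to $Z'$. Suppose that $|\sum(A(t)-y(t))|\le r_0L$ over the block. Then
$$|\mathbf a-Ly^*|\le2r_0L,\qquad|Z'-Z|\le2\sqrt n\,r_0L.$$
The review must remove the integer vector $\mathbf m=\bar Q(Z)+\mathbf a-\bar Q(Z')$, which has $d(\mathbf m)=0$. Since $|\bar Q(Z)-\bar Q(Z')|\le|Z-Z'|$,
$$|\mathbf m-Ly^*|\le2(1+\sqrt n)r_0L\le rL.$$
By Lemma 1(a), the review succeeds.

Apply Azuma's inequality to each window of $L$ consecutive regular slots. The expected number of failed reviews is at most $2nN\exp(-cL)\le CNw^{-4}$.

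**Part (b): the boundary.** Put $m=(\rho^{-1}-2\Lambda)_+$ and $W=m^4$. Then $W$ is $C^2$ on $U$ and $W(0)=0$. As a function of $\rho$,
$$W'=-4m^3\rho^{-2},\qquad W''=12m^2\rho^{-4}+8m^3\rho^{-3}\le20\rho^{-6}.$$
A regular slot starts with $\rho\ge w^{-1/2}$ and moves $X$ by at most $n/w=o(\rho)$. Thus $W''\le22\rho^{-6}$ along the step. Also, $m^3\ge\rho^{-3}-6\Lambda\rho^{-2}$ by convexity. The hypotheses give
$$
\begin{aligned}
w^2\,\mathbb E_t[W(X+\Delta/w)-W(X)]
&\le-4m^3\rho^{-2}(4\varsigma/\rho-\zeta)+11\varsigma\rho^{-6}\\
&\le-5\varsigma\rho^{-6}+(96\varsigma\Lambda+4\zeta)\rho^{-5}\\
&\le-\varsigma\rho^{-6}+C(\Lambda\zeta)^6.
\end{aligned}
$$
This also holds when $\rho>1/(2\Lambda)$, because then $m=0$.

Sum over the regular slots. The increments of $W$ sum to its values at the starts of the clearings, which are nonnegative. If a clearing starts with $\rho<w^{-1/2}$, that value is at least $(\sqrt w-2\Lambda)^4\ge w^2/2$. Writing $H$ for the number of such clearings, we get
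$$\varsigma\,\mathbb E\sum_{\text{regular}}\rho(X)^{-6}+\frac{w^4}{2}\,\mathbb EH\le CN(\Lambda\zeta)^6.$$
Every other clearing follows a failed review or ends the run. This proves both bounds. ∎
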